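# DENSITY ESTIMATION UNDER DOEBLIN'S CONDITION WITHOUT MIXING INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Walter and Blum [11] brought many density estimators for independent samples into one scheme by means of delta-sequences. Prakasa Rao [8] carried the scheme over to stationary Markov processes satisfying Doeblin's condition $(D_0)$. His Theorem 4.1 concerns a marginal density in $\operatorname{Lip}\lambda$, $0<\lambda\le1$, and a delta-sequence of positive type $\alpha$. It states that the $m$th estimator based on $n$ observations has mean square error $O(m/n+m^{-2\alpha\lambda})$, uniformly on the line.

The proof in [8] imports three results: the theorem that $(D_0)$ implies uniform geometric convergence of the transition probabilities (Doob [3], Chapter V), a covariance inequality deduced from it, and a bias estimate from [11]. The shortest variant known to us uses the $L^1$–$L^\infty$ covariance inequality for uniformly mixing sequences (cf. Billingsley [1], Section 20, and Viennet [10]). It still needs the convergence theorem, which is the deep ingredient. The familiar few-line proof of geometric convergence starts from a minorization of the transition probabilities, and reaching a minorization from $(D_0)$ takes the theory of small sets and cyclic classes (Meyn and Tweedie [7], Chapters 5 and 16; cf. Veretennikov [9]). The direct convergence proofs of Kulik and Scheutzow [5] and Forré [4] start from other hypotheses and give no rate.

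In this paper we prove the full theorem from the definitions, using only elementary measure theory. The convergence theorem and the covariance inequality are both replaced by one short lemma: the oscillation of a bounded function $u$ is at most a constant times $\sup|u-Pu|$, where $P$ is the transition operator. The proof does not use the aperiodicity or the transition density assumed in [8].

The statement of the lemma is not new. It is a form of uniform mean ergodicity, which for Doeblin processes goes back to Yosida and Kakutani [12] (see also Lin [6]). Our contribution is its direct proof, which we have not seen elsewhere, and the resulting short route to the theorem. The passage from a lower bound on $I-P$ to a variance bound follows Chatterjee [2], who works in $L^2$ on a finite state space. The bias is handled by the usual splitting of the integral; that estimate is due to Walter and Blum [11].

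## 2. Preliminaries

Let $\{X_n,\ n\ge1\}$ be a stationary Markov process on the real line $R$, with transition measure $p(\xi,\cdot)$ and marginal distribution $\pi$. For a Borel function $u$ which is bounded or takes values in $[0,\infty]$, write
$$Pu(\xi)=\int u(\eta)\,p(\xi,d\eta),\qquad \pi(u)=\int u\,d\pi .$$
For bounded $u$, put $\|u\|=\sup|u|$ and $\operatorname{osc}u=\sup u-\inf u$. Clearly $\|Pu\|\le\|u\|$.

*Doeblin's condition* $(D)$ asks for a finite measure $\tau$, an integer $\nu\ge1$ and an $\varepsilon>0$ such that the $\nu$-step transition measure satisfies
$$p^{(\nu)}(\xi,F)\le1-\varepsilon\quad\text{for all }\xi,\text{ whenever }\tau(F)\le\varepsilon. \tag{2.1}$$
A non-empty Borel set $F$ is *invariant* if $p(\xi,F)=1$ for all $\xi\in F$. By (2.1), such a set has $\tau(F)>\varepsilon$. An *ergodic set* is an invariant set with no invariant subset of smaller $\tau$-measure, and ergodic sets differing by a $\tau$-null set are identified.

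Condition $(D_0)$ requires $(D)$, a single ergodic set, and the absence of cyclically moving subsets. We assume only the first two, and we use the second in the form
$$\text{any two invariant sets intersect.} \tag{2.2}$$
This holds because every invariant set $F_0$ contains an ergodic set. Indeed, choose invariant sets $F_j\subset F_{j-1}$, $j\ge1$, with $\tau(F_j)$ within $1/j$ of the infimum over all invariant subsets of $F_{j-1}$. Then $\bigcap F_j$ has measure at least $\varepsilon$, is invariant, and has no invariant subset of smaller measure.

## 3. Variance of sample averages

**LEMMA 3.1.** *Under (2.1) and (2.2) there is a constant $K$ such that, for every bounded Borel function $u$,*
$$\operatorname{osc}u\le K\,\|u-Pu\| .$$

**PROOF.** Suppose not. After shifting and scaling, we obtain Borel functions $u_k$, $k\ge1$, with
$$\inf u_k=0,\qquad \sup u_k=1,\qquad \|u_k-Pu_k\|<\varepsilon2^{-k}/\nu . \tag{3.1}$$
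Telescoping gives $\|u_k-P^\nu u_k\|<\varepsilon2^{-k}$, so $\inf P^\nu u_k<\varepsilon2^{-k}$. Hence
$$\tau\{u_k<2^{-k}\}>\varepsilon ,$$
for otherwise (2.1) would give $P^\nu u_k\ge\varepsilon2^{-k}$ everywhere. Since $\tau$ is finite, some point $a$ lies in infinitely many of these sets.

The functions $1-u_k$ also satisfy (3.1). Repeating the argument for them along the indices just found, we get a point $b$ and an infinite set $J$ such that $u_k(a)<2^{-k}$ and $1-u_k(b)<2^{-k}$ for all $k\in J$. Put
$$V=\sum_{k\in J}u_k,\qquad W=\sum_{k\in J}(1-u_k).$$
By (3.1) and monotone convergence, $PV\le V+\varepsilon$. Thus $V(\xi)<\infty$ forces $p(\xi,\{V=\infty\})=0$, and the set $\{V<\infty\}$, which contains $a$, is invariant. In the same way $\{W<\infty\}$ contains $b$ and is invariant. These two sets are disjoint because $V+W\equiv\infty$. This contradicts (2.2). ∎

Now let $g\ge0$ be a bounded Borel function, and put $s_i=g+Pg+\dots+P^{n-i}g$ for $1\le i\le n$. Then $s_i-Ps_i=g-P^{n-i+1}g$ is a difference of two functions with values in $[0,\|g\|]$. The lemma therefore gives $s_i-\pi(s_i)\le K\|g\|$. By the Markov property, $s_i(X_i)$ is the conditional expectation of $\sum_{j=i}^n g(X_j)$ given $X_i$. Counting the diagonal terms twice, we obtain
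$$
\begin{aligned}
\operatorname{Var}\Big[\sum_{i=1}^n g(X_i)\Big]
&\le2\sum_{i=1}^n\operatorname{Cov}\Big[g(X_i),\sum_{j=i}^n g(X_j)\Big]\\
&=2\sum_{i=1}^n\int g\,\{s_i-\pi(s_i)\}\,d\pi\ \le\ 2nK\,\|g\|\,\pi(g).
\end{aligned}\tag{3.2}
$$

*Remark.* The invariance of $\{V<\infty\}$ is a standard observation about drift functions (cf. [7], Chapter 11).

## 4. Mean square error for delta-sequences

Non-negative functions $\delta_m\in L^\infty(R)$, $m\ge1$, form a *delta-sequence of positive type* $\alpha>0$ if

(i) $\int_{-A}^{B}\delta_m(t)\,dt=1+O(m^{-\alpha})$ for some fixed $A,B>0$;

(ii) $\operatorname{ess\,sup}\{\delta_m(t):|t|\ge m^{-\alpha}\}=O(m^{-\alpha})$;

(iii) $\|\delta_m\|_\infty=O(m)$.

This includes the definition in [8], which has a supremum in (ii) and $\|\delta_m\|_\infty\sim m$ in (iii).

Suppose that $\pi$ has a density $f$. The estimator of $f(x)$ is
$$\hat f_{nm}(x)=\frac1n\sum_{i=1}^n\delta_m(x-X_i).$$
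For each $x$, changing $\delta_m$ on a Lebesgue null set leaves $\hat f_{nm}(x)$ almost surely unchanged. We may therefore take $\delta_m$ to be Borel, with $0\le\delta_m\le\|\delta_m\|_\infty$ everywhere.

**THEOREM 4.1.** *Let $\{X_n,\ n\ge1\}$ be a stationary Markov process satisfying $(D_0)$, or merely $(D)$ with a single ergodic set. Suppose that it has a marginal density $f\in\operatorname{Lip}\lambda$, $0<\lambda\le1$, and let $\{\delta_m\}$ be of positive type $\alpha$. Then there are constants $C_0$ and $C_1$ such that, for all $m,n\ge1$,*
$$\sup_{x\in R}\mathrm E\,[\hat f_{nm}(x)-f(x)]^2\le C_0\,mn^{-1}+C_1\,m^{-2\alpha\lambda}.$$

**PROOF.** Let $|f(x)-f(y)|\le L|x-y|^\lambda$ for $|x-y|\le1$. Then $f$ is bounded, since $1\ge\int_x^{x+1}f\ge f(x)-L$. Put $h=m^{-\alpha}\le1$. With constants independent of $x$ and $m$,
$$\int_{|t|<h}\delta_m(t)\,dt=1+O(h),\qquad \int_{|t|\ge h}\delta_m(t)f(x-t)\,dt=O(h). \tag{4.1}$$
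For large $m$ we have $(-h,h)\subset[-A,B]$, so the first relation follows from (i) and (ii). The second follows from (ii) and $\int f=1$. The finitely many remaining $m$ affect only the constants, as both integrals are at most $2\|\delta_m\|_\infty$.

Let $g(y)=\delta_m(x-y)$. Since $|f(x-t)-f(x)|\le Lh^\lambda$ for $|t|<h$, (4.1) gives
$$\mathrm E\,\hat f_{nm}(x)=\pi(g)=\{1+O(h)\}\{f(x)+O(h^\lambda)\}+O(h)=f(x)+O(h^\lambda).$$
In particular, $\pi(g)$ is bounded uniformly in $x$ and $m$. Adding the variance and the squared bias, and using (3.2) and (iii), we get
$$\mathrm E\,[\hat f_{nm}(x)-f(x)]^2\le\frac{2K\|\delta_m\|_\infty\,\pi(g)}{n}+O(h^{2\lambda})\le C_0\,mn^{-1}+C_1\,m^{-2\alpha\lambda}.\qquad∎$$

*Remark.* The choice $m=[n^{1/(1+2\alpha\lambda)}]$ makes the mean square error $O(n^{-2\alpha\lambda/(1+2\alpha\lambda)})$, uniformly in $x$.

## 5. An example

Let $f$ be the standard normal density and let $0<\theta\le1$. At each step, the process switches between the half-lines $(-\infty,0)$ and $[0,\infty)$ with probability $\theta$. It then draws its new position from the density $2f$ on the resulting half-line.

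The normal law $\pi$ is stationary, and $p(\xi,\cdot)\le2\pi(\cdot)$. Hence (2.1) holds with $\tau=\pi$, $\nu=1$ and $\varepsilon=1/3$. An invariant set contains almost all of one half-line, and therefore almost all of the other. So there is a single ergodic set, and Theorem 4.1 applies.

Take $\theta=1$, $\delta_m=m\chi_{[0,1/m)}$ and $g(y)=\delta_m(x-y)$ with $x>1$. Then
$$\operatorname{Cov}[g(X_1),g(X_{1+k})]=(-1)^k\pi(g)^2,\qquad k\ge1 .$$
Thus the theorem covers cases in which the covariances do not decay, so that summing their absolute values, as in [8], cannot succeed.

For general $\theta$, the indicator $u$ of $[0,\infty)$ has $\operatorname{osc}u=1$ and $\|u-Pu\|=\theta$, which forces $K\ge1/\theta$. Our proof of Lemma 3.1 gives no value for $K$, and this shows that no bound in terms of $\tau$, $\nu$ and $\varepsilon$ alone is possible.

## 6. Delta-sequences of density type

Prakasa Rao [8], following [11], also considers sequences of *density type* $\alpha$. These are probability densities $\delta_m$ with
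$$\|\delta_m\|_\infty=O(m),\qquad \int_{|t|\ge m^{-\alpha}}\delta_m(t)\,dt=O(m^{-\alpha}).$$
For such a sequence the first relation in (4.1) holds by definition, and the second holds because $f$ is bounded. Conditions (i) and (ii) entered the proof only through (4.1). Hence, under the same assumptions on the process and on $f$, Theorem 4.1 and the remark after it hold for these sequences too.
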